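\documentclass[10pt, conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\MAI}{\mathrm{MAI}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Exact Age-of-Information Ratios for Single-Visit Routes in Piggyback Networks with One Drone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Piggyback network, a drone carries sensor data to a server, and the \emph{Maximum Age-of-Information} (MAI) measures how stale this data can become. Lin, G\"unzel, and Chen studied how to minimize the MAI over routes that visit the server and every sensor once per round.

In this work, we determine how much such routes and their planners can lose, for one drone, one server, and symmetric metric travel times. If each sensor is visited once and the server at most $k$ times per round, the best route is within a factor $\max\{1+1/k,\,6/5\}$ of the best unrestricted patrol. This factor is tight for every $k$. Thus, five returns to the server give the best possible guarantee, and the last factor of $6/5$ can be removed only by revisiting sensors. We also show that the Edge Enforcement planner has approximation ratio exactly $3/2$, which was open. If ties between edges are broken consistently, its hybrid with an $\alpha$-approximate traveling salesman solver has worst-case ratio exactly $5\alpha/(2\alpha+2)$ for $1\le\alpha\le 3/2$. For an exact solver, this is $5/4$.
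\end{abstract}

\section{Introduction}

Sensors in remote areas often have no usable link to the server that needs their data. A Piggyback network replaces the link by a vehicle, such as a drone, which picks up packets and physically carries them. When the sensors keep producing data, the drone patrols forever. The quality of its patrol is measured by the \emph{Maximum Age-of-Information} (MAI), the longest time from the generation of a packet to its delivery.

Lin, G\"unzel, and Chen~\cite{LGC} formulated this problem for routes that repeat a Hamiltonian circuit. They proved NP-completeness and gave two $1.5$-approximations. For the stronger one, \emph{Edge Enforcement} (Enforced), they gave a lower bound of $1.375$ and left the exact ratio open. Based on experiments, they recommended \emph{Hybrid}, which returns the better of the routes found by \emph{Enforced} and by a solver for the Traveling Salesman Problem (TSP).

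There are two ways to improve on these results. The first is to admit more routes. The drone could unload at the server several times per round, and it could visit some sensors more often than others. The second is to find sharper guarantees for the planners. In this work, we determine the exact worst-case room for improvement in both directions.

Our contributions, for one drone and one server, are:
\begin{itemize}
\item In Section~\ref{sec:returns}, we consider routes that visit each sensor once and the server at most $k$ times per round. For symmetric metric travel times, their worst-case ratio to the best unrestricted patrol is exactly $\max\{1+1/k,\,6/5\}$. For $k=1,2,\ldots$, this is the sequence
\[
2,\ \tfrac32,\ \tfrac43,\ \tfrac54,\ \tfrac65,\ \tfrac65,\ \tfrac65,\ \ldots
\]
If the two directions of an edge may differ by a factor $\beta$, then $6/5$ becomes $(3\beta+3)/(2\beta+3)$.

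\item We show that in the Euclidean plane, the ratio is also exactly $1+1/k$ for $k\le5$, and is at least $11/10$ for all $k$.

\item In Section~\ref{sec:hybrid}, we return to Hamiltonian routes and symmetric metrics. With consistent tie-breaking and an $\alpha$-approximate TSP solver, $1\le\alpha\le3/2$, the worst-case ratio of \emph{Hybrid} is exactly $5\alpha/(2\alpha+2)$. The same construction shows that the ratio of \emph{Enforced} is exactly $3/2$.
\end{itemize}

\section{Background and Related Works}

\subsection{Data Freshness with Mobile Collectors}

Liu et al.~\cite{Liu} related the maximum age in a single collection flight to shortest Hamiltonian paths. Tripathi et al.~\cite{Tripathi} and Tadrous~\cite{Tadrous} studied age in other models of mobile collection. Scherer and Rinner~\cite{Scherer} considered idleness and delivery delay for robots that hand over data between tours. The closest work is~\cite{LGC}, whose model and planners we analyze. We are not aware of an earlier tight comparison between single-visit routes and unrestricted patrols for this objective.

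\subsection{Patrolling and Path Planning Problems}

If only the time between visits matters, one robot can do no better than to repeat a shortest tour~\cite{Chevaleyre}. The corresponding question for several robots is studied in~\cite{Afshani,Cyclic}. With individual revisit deadlines, even the single-vehicle problem is PSPACE-complete~\cite{Ho}. In our setting, all sensors have the same requirement, and revisits help only because the data must be carried home.

Our proofs use several classical ideas. Looking back to the node that has waited longest is standard in patrolling. We merge trips by Graham's longest-first rule~\cite{Graham} and split tours as in~\cite{FHK}. The parity arguments follow Christofides~\cite{Christofides}, Edmonds and Johnson~\cite{EJ}, and Hoogeveen~\cite{Hoogeveen}. The ladder in Section~\ref{sec:hybrid} is the usual bad example for the Christofides algorithm, which goes back to~\cite{CN} and is also used in~\cite{LGC}.

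Our bounds for \emph{Enforced} and \emph{Hybrid} concern these planners and are not hardness results. Indeed, the optimal Hamiltonian route can be expressed through shortest Hamiltonian paths~\cite[Theorem~5]{LGC}. These can be approximated almost as well as tours by calling a TSP solver on many modified instances~\cite{TVZ}. \emph{Hybrid} calls the solver once, on the original instance.

\section{System Model}

We describe the admissible drone movements in Section~\ref{sec:components} and the objective in Section~\ref{sec:aoi}.

\subsection{System Components}\label{sec:components}

The node set $V$ consists of the server $v_0$ and $N\ge1$ data nodes. A \emph{move} between distinct nodes $u$ and $v$ takes time $t(u,v)>0$, and these times satisfy the triangle inequality. An instance is \emph{$\beta$-balanced}, for $\beta\ge1$, if $t(u,v)\le\beta\,t(v,u)$ for all $u,v$. The symmetric case $\beta=1$ is the setting of~\cite{LGC}, and larger values allow for effects such as wind. For a walk or a multiset of edges $X$, we write $t(X)$ for its total time, also called its length.

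A \emph{patrol} is any infinite sequence of moves that starts at $v_0$. It need not be periodic. A \emph{trip} is the part of a patrol between two consecutive visits to the server. The \emph{carry time} of a trip is the time from its first data node to its end.

A \emph{$k$-trip route} $R$ is a list of at most $k$ trips that together visit every data node \textbf{exactly once}. The drone repeats this list forever. We write $T_R$ for the total length of the trips and $D_R$ for their largest carry time. The routes of~\cite{LGC} are the $1$-trip routes.

\subsection{Age-of-Information}\label{sec:aoi}

A packet may be generated at any data node at any time. It is collected at the next visit to that node and delivered at the following visit to the server. Transfers take no time. For a patrol $W$, we let $\MAI_W$ be the supremum of the time from generation to delivery.

On a route, the worst packet just misses the drone, waits for one round, and is then carried for time $D_R$. Hence,
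\begin{equation}\label{eq:route}
\MAI_R=T_R+D_R.
\end{equation}
For a $1$-trip route with first data node $u$, this is the formula of~\cite{LGC},
\begin{equation}\label{eq:one}
\MAI_R=2\,T_R-t(v_0,u).
\end{equation}

\section{Limits of AoI-Aware Route Planning}

Section~\ref{sec:definition} defines the ratios and gives a lower bound for all patrols. Section~\ref{sec:returns} compares routes with patrols, and Section~\ref{sec:hybrid} analyzes the planners. In both, the upper bound is followed by matching examples.

\subsection{Problem Definition}\label{sec:definition}

Let $\OPT_k$ be the smallest MAI of a $k$-trip route, and let $\OPT_*$ be the infimum of the MAI over all patrols. Our first goal is to find
\[
\rho(k,\beta)=\sup\ \OPT_k/\OPT_*,
\]
where the supremum ranges over all $\beta$-balanced instances. The \emph{approximation ratio} of a planner is measured against $\OPT_1$, as in~\cite{LGC}.

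The following lemma extracts a finite structure from an arbitrary patrol.

\begin{lemma}\label{lem:window}
Let $W$ be a patrol with finite MAI on a $\beta$-balanced instance. There are a number $L$, a walk $P_0$ from a data node $u$ to $v_0$, and trips $P_1,\ldots,P_q$ of length at most $L$, with $q\ge0$, such that $P_0,\ldots,P_q$ together visit all data nodes. Moreover, the values $d=t(v_0,u)$, $e=t(P_0)$, and $B=\sum_{i=0}^q t(P_i)$ satisfy
\begin{equation}\label{eq:window}
\MAI_W\ge B+L,\qquad d+e\le L,\qquad d\le\beta e.
\end{equation}
\end{lemma}
\begin{proof}
Since the MAI is finite, every node is visited infinitely often. A packet generated at the first data node of a trip when the trip starts is delivered when it ends. So every trip has length at most $\MAI_W$, and only finitely many trip lengths occur. Let $L$ be the largest one that occurs infinitely often. From some server visit on, all trips have length at most $L$. Choose a later trip of length $L$ such that every data node is visited between that server visit and the start time $\sigma$ of this trip.

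For each data node, consider its last visit before $\sigma$. Let $u$ be the node for which this visit is earliest, at time $\sigma-B$. The part of $W$ between $\sigma-B$ and $\sigma$ visits all data nodes. Cutting it at the server visits gives $P_0,\ldots,P_q$.

A packet generated at $u$ just after $\sigma-B$ is collected after $\sigma$, so it is delivered no earlier than $\sigma+L$. This gives $\MAI_W\ge B+L$. The trip that ends with $P_0$ has length at least $d+e$, so $d+e\le L$. Finally, $d\le\beta\,t(u,v_0)\le\beta e$.
\end{proof}

\subsection{Returning to the Server}\label{sec:returns}

To turn the walks of Lemma~\ref{lem:window} into a route, we must pay for the move from $v_0$ to $u$, and we must merge the walks into $k$ trips. Merging the longest walks first lets us bound both losses together.

\begin{thm}\label{thm:upper}
Let $\kappa=\min\{k,\ 2+3/\beta\}$. Every $\beta$-balanced instance satisfies $\OPT_k\le(1+1/\kappa)\,\OPT_*$.
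\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:window} to a patrol with finite MAI. Distribute $P_0,\ldots,P_q$ over $k$ groups in order of nonincreasing length, always choosing a group of currently smallest total length. Let $C$ be the largest total length of a group at the end.

Concatenate the walks in each group. In the group of $P_0$, put $P_0$ first and precede it by the move from $v_0$ to $u$. Delete the interior server visits of each concatenation. Then keep only one visit to each data node overall, and discard trips that have become empty. By the triangle inequality, the result is a $k$-trip route $R$ with $T_R\le B+d$. The added move precedes the first data node of its trip, so $D_R\le C$. By~\eqref{eq:route} and~\eqref{eq:window}, it suffices to show
\begin{equation}\label{eq:goal}
d+C\le B/\kappa+(1+1/\kappa)L.
\end{equation}

Let $P$ be the last walk placed in a group of total length $C$, and let $\ell=t(P)\le L$. Just before $P$ was placed, this group held at most a fraction $1/k\le1/\kappa$ of the length placed so far.
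\begin{itemize}
\item Suppose that $P_0$ was placed no later than $P$. Then $\ell\le e$, so $d+C\le B/\kappa+d+e\le B/\kappa+L$.
\item Suppose that $P_0$ was placed after $P$. Since $\kappa\ge1$,
\[
C\le\frac{B-e-\ell}{\kappa}+\ell\le\frac{B-e}{\kappa}+\Bigl(1-\frac1\kappa\Bigr)L.
\]
By~\eqref{eq:window}, we have $\kappa d\le2d+3d/\beta\le2d+3e\le2L+e$. Adding $d\le(2L+e)/\kappa$ to the bound on $C$ gives~\eqref{eq:goal}.
\end{itemize}
In both cases, $\MAI_R\le(1+1/\kappa)(B+L)$.
\end{proof}

This bound is tight for all $k$ and $\beta$. A dense grid shows the cost of having few trips. The instance in Figure~\ref{fig:lanes} shows a cost that no number of trips removes.

\begin{figure}[tb]
\centering
\begin{tikzpicture}
\foreach \y/\lab in {0.8/2,0/1,-0.8/3}{
  \draw (0,0) -- (1,\y) -- (5,\y) -- (6,0);
  \foreach \x in {1,...,5}{\fill (\x,\y) circle (1.6pt);}
  \node[above] at (3.5,\y) {\scriptsize lane \lab};
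}
\fill (0,0) circle (2.2pt) node[left] {$v_0$};
\fill (6,0) circle (2.2pt) node[right] {tip};
\end{tikzpicture}
\caption{The three-lane instance for $n=6$. A good patrol always leaves along lane 1 and returns alternately along lanes 2 and 3.}
\label{fig:lanes}
\end{figure}

\begin{thm}\label{thm:exact}
For every integer $k\ge1$ and every $\beta\ge1$,
\[
\rho(k,\beta)=\max\Bigl\{1+\frac1k,\ \frac{3\beta+3}{2\beta+3}\Bigr\}.
\]
In particular, $\rho(k,1)=\max\{1+1/k,\,6/5\}$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:upper} is the upper bound. We give one family of instances for each term.

\emph{The grid.} Put the server at the origin of the plane and $N=n^4$ data nodes at $\{1,\ldots,n^2\}^2$, with Euclidean travel times. All distances are at least $1$, and some trip of a $k$-trip route has at least $N/k$ data nodes. Thus, $\OPT_k\ge N+N/k$.

Now cut a path of unit moves through the grid into $n$ parts of $n^3$ nodes, and join both ends of each part to the server. Each resulting trip has length at most $n^3+3n^2$. Hence, $\OPT_*\le(n+1)(n^3+3n^2)=(1+o(1))N$.

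\emph{The three lanes.} Join the server to a data node, the \emph{tip}, by three internally disjoint paths of $n\ge2$ edges, called \emph{lanes}. All interior nodes are data nodes. The \emph{level} of a node is its position on its lane, from $0$ at the server to $n$ at the tip. A \emph{step} along an edge takes time $\beta$ towards the tip and time $1$ towards the server. Travel times are shortest-path times, so the instance is $\beta$-balanced.

Each trip of the patrol in Figure~\ref{fig:lanes} has length $(1+\beta)n$. The tip and the nodes of lane 1 are visited on every trip, so their packets have age at most $2(1+\beta)n$. The other data nodes are visited on every second trip, at most $n$ time units before delivery. Therefore,
\begin{equation}\label{eq:lanesupper}
\OPT_*\le(2\beta+3)n.
\end{equation}

Consider a route $R$ with any number of trips. Expand each move into the steps of a shortest path. Nodes that are only passed inside such a path do not count as visited. If such a path passes the server, insert a server visit there. This keeps $T_R$ and does not increase $D_R$. So we may assume that no expanded trip has the server in its interior.

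Cut the expanded trips whenever they touch the tip. Every piece stays on one lane. It is an \emph{ascent} from the server to the tip, a \emph{descent} from the tip to the server, or a \emph{loop} at one of these two nodes. There are equally many ascents and descents, say $g\ge1$ of each.

Let $j$ be the smallest level of a data node that $R$ visits during an ascent, and let $j=n$ if there is none. A packet collected there travels to the tip and back, so
\begin{equation}\label{eq:lanescarry}
D_R\ge\beta(n-j)+n.
\end{equation}
For $j=n$, this holds because some trip visits the tip.

Suppose that the nodes at levels $1,\ldots,i-1$ of a lane all lie on loops, where $i\le n$. We claim that the loops of this lane have at least $2(i-1)$ steps. Let $h\ge0$ be the highest level reached by its loops at the server. These loops have at least $2h$ steps. If $h<i-1$, a loop at the tip must reach level $h+1$, and the total is at least $2h+2(n-h-1)=2(n-1)$. This proves the claim.

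By the claim, a lane without a descent has at least $2(j-1)$ steps in loops. A lane with neither an ascent nor a descent has at least $2(n-1)$. Every ascent and descent has at least $n$ steps. We can now count the steps of one round.
\begin{itemize}
\item If $g\ge3$, there are at least $6n$ steps.
\item If $g=2$, some lane has no descent, so there are at least $4n+2(j-1)$ steps.
\item If $g=1$, two lanes have no descent, and one of them has no ascent. So there are at least $2n+2(j-1)+2(n-1)$ steps.
\end{itemize}
In every case, there are at least $4n+2j-4$ steps. Half of all steps go in each direction, so $T_R\ge(1+\beta)(2n+j-2)$. Adding~\eqref{eq:lanescarry} yields
\begin{equation}\label{eq:laneslower}
\MAI_R\ge(1+\beta)(3n-2)+j.
\end{equation}
Dividing by~\eqref{eq:lanesupper} and letting $n\to\infty$ completes the proof.
\end{proof}

The grid is Euclidean, so $1+1/k$ is also the exact ratio in the plane for $k\le5$. The three-lane instance is not Euclidean, but part of its effect survives when the lanes are drawn side by side.

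\begin{thm}\label{thm:plane}
For every $\epsilon>0$, there is an instance in the Euclidean plane with $\OPT_k\ge(11/10-\epsilon)\,\OPT_*$ for all $k$.
\end{thm}
\begin{proof}
Let $n=\delta^2$ for a large integer $\delta$. Put the server at the origin and data nodes at $(i,b\delta)$, for columns $i=1,\ldots,n$ and rows $b\in\{-1,0,1\}$. Consider the patrol that leaves along the middle row and returns alternately along the outer rows. Its trips have length at most $2(n+\delta)$, and as for~\eqref{eq:lanesupper}, we get $\OPT_*\le5(n+\delta)$.

We show that every route $R$ has $\MAI_R\ge11n/2-O(\delta)$. We may assume $T_R\le6n$. Then at most $6\delta$ moves change the row. Different trips have different first data nodes, so $q$ trips have total length at least $\sum_{i=1}^q2i/3\ge q^2/3$. Hence, there are at most $5\delta$ trips. A \emph{run} is a maximal sequence of consecutive data nodes of a trip that lie in one row. There are at most $11\delta$ runs.

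For $0\le i<n$, let \emph{gap} $i$ be the strip between columns $i$ and $i+1$. A move is at least as long as the number of gaps it crosses. Call a gap \emph{good} if a run crosses it in each of the three rows. If gap $i\ge1$ is not good, then some node in column $i$ is the rightmost node of its run. So all but $O(\delta)$ gaps are good.

Let $Q$ be a trip whose first data node is farthest to the right. Among the other trips, let $j$ be the largest column of a first data node and $h$ the largest column reached. Put $j=h=0$ if there is no other trip. Every gap is crossed an even number of times per round, so a good gap is crossed at least four times. A good gap $i<j$ is crossed by three runs and by the first moves of two trips, and hence at least six times. Therefore,
\[
T_R\ge4n+2j-O(\delta).
\]

If another trip reaches column $h$, its carry time is at least $2h-j$. Thus, $D_R\ge2h-j$. If $h<n$, then after its first move, $Q$ crosses every good gap $i\ge h$ at least three times and every gap $i<h$ at least once. So $D_R\ge3n-2h-O(\delta)$. This also holds for $h=n$, since $D_R\ge n$. Averaging the two bounds gives $D_R\ge(3n-j)/2-O(\delta)$, and the claim follows from~\eqref{eq:route}.
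\end{proof}

\subsection{Edge Enforcement and the Hybrid Approach}\label{sec:hybrid}

In this section, travel times are symmetric. We first recall the planners of~\cite{LGC}. For each data node $w$, \emph{Enforced} performs these steps:
\begin{enumerate}
\item Extend the edge $v_0w$ to a spanning tree $S_w$ by Prim's algorithm.
\item Add a minimum-weight perfect matching $M_w$ on the odd-degree nodes of $S_w$.
\item Take an Eulerian circuit of $S_w+M_w$ that starts with $v_0,w$. Keep these two visits and one visit to every other node.
\end{enumerate}
Both directions of each resulting tour are \emph{candidates}, and \emph{Enforced} returns a candidate of smallest MAI.

We assume \emph{consistent tie-breaking}: Prim's algorithm resolves ties by one fixed order of the edges. This is automatic if all edges have different lengths. Let $S$ be the minimum spanning tree under this order. By the exchange property of spanning trees,
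\begin{equation}\label{eq:exchange}
S_w=S+v_0w-f_w,
\end{equation}
where $f_w$ is the largest edge, in this order, on the path from $v_0$ to $w$ in $S$. In particular, $S_w=S$ if $v_0w\in S$. All other choices in the three steps are arbitrary.

\emph{Hybrid} additionally obtains a tour from a TSP solver and adds its two directions to the candidates. Let $W_{TSP}$ be the length of a shortest tour. The solver is \emph{$\alpha$-approximate} if its tour has length at most $\alpha W_{TSP}$.

The \emph{odd set} of a multigraph is its set of odd-degree nodes. A multigraph with odd set $O$ contains edge-disjoint paths that pair up $O$. By the triangle inequality, it is therefore at least as long as a minimum-weight perfect matching on $O$.

\medskip
\noindent\textbf{\textit{Approximation Ratio}}:
A short tour is good when the optimal route has a short first move. We show that \emph{Enforced} is good when this move is long.

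\begin{thm}\label{thm:hybridupper}
With consistent tie-breaking and an $\alpha$-approximate solver, Hybrid returns a route with MAI at most $\frac{5\alpha}{2\alpha+2}\,\OPT_1$.
\end{thm}
\begin{proof}
Let an optimal $1$-trip route consist of the edge $v_0v$ of length $a$ and a Hamiltonian path $P$ of length $p$ from $v$ to $v_0$. Then $\OPT_1=a+2p$, $t(S)\le p$, and $W_{TSP}\le a+p$.

Let $O$ be the odd set of $S$. Pair up the nodes of $O$ consecutively along $P$, and let $J$ consist of the subpaths between paired nodes. Then $J$ has odd set $O$, and $J'=P\setminus J$ has odd set $O\triangle\{v_0,v\}$.

Enforcing an edge of $S$ at the server gives a tour of length at most $t(S)+t(J)$. Its MAI is at most $2p+2t(J)$.

Next, enforce $v_0v$. By~\eqref{eq:exchange}, the multigraph $J'+f_v$ has the same odd set as $S_v$. Hence, $t(S_v)+t(M_v)\le t(S)+a+t(J')$. By~\eqref{eq:one}, the candidate that starts with $v_0v$ has MAI at most $2p+a+2t(J')$.

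Since $t(J)+t(J')=p$, one of these two candidates has MAI at most $3p+a/2$. The tour of the solver has MAI at most $2\alpha(a+p)$. The smaller of these two values is at most their weighted average
\[
\frac{\alpha(3p+a/2)+2\alpha(a+p)}{\alpha+1}=\frac{5\alpha}{2\alpha+2}\,(a+2p).\qedhere
\]
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[font=\small]
\coordinate (x) at (0,0);
\coordinate (y) at (0.7,0);
\coordinate (xp) at (3,0);
\coordinate (z) at (0.3,1.3);
\draw (z) -- node[left] {$m$} (x) -- node[above] {$1$} (y) -- node[above] {$2m$} (xp);
\draw[densely dotted] (z) -- node[above right] {$2m+1$} (xp);
\fill (x) circle (1.8pt) node[below] {$x$};
\fill (y) circle (1.8pt) node[below] {$y$};
\fill (xp) circle (1.8pt) node[below] {$x'$};
\fill (z) circle (1.8pt) node[above] {$z$};
\begin{scope}[xshift=4.1cm]
\draw (0,0) -- (0.5,0.8) -- (1,0) -- (1.5,0.8) -- (2,0) -- (2.5,0.8) -- (3,0);
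\draw[densely dotted] (0,0) -- (3,0);
\draw[densely dotted] (0.5,0.8) -- (2.5,0.8);
\foreach \i in {0,1,2,3}{\fill (\i,0) circle (1.8pt);}
\foreach \i in {0.5,1.5,2.5}{\fill (\i,0.8) circle (1.8pt);}
\node[below] at (0,0) {$c_0$};
\node[above] at (0.5,0.8) {$c_1$};
\node[below] at (3,0) {$c_{2m}$};
\end{scope}
\end{tikzpicture}
\caption{A cell (left) and a ladder (right). The solid edges belong to the minimum spanning tree.}
\label{fig:blocks}
\end{figure}

\noindent\textbf{\textit{Tight Example}}:
For integers $m\ge2$ and $s,r\ge0$ with $s+r\ge1$, we build a graph $H(m,s,r)$ from the two kinds of \emph{blocks} in Figure~\ref{fig:blocks}.
\begin{itemize}
\item A \emph{cell} is a cycle $x,y,x',z$. Its edges $xy$, $yx'$, $x'z$, and $zx$ have lengths $1$, $2m$, $2m+1$, and $m$. We form a chain of $s$ cells. In the first cell, $x=v_0$, and the node $x'$ of each cell is the node $x$ of the next.
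\item A \emph{ladder} has nodes $c_0,\ldots,c_{2m}$, edges $c_ic_{i+1}$ of length $1$, and edges $c_ic_{i+2}$ of length $1+1/m$. We attach $r$ ladders by identifying each $c_0$ with $v_0$.
\end{itemize}
Travel times are shortest-path distances. Each dotted edge, and each pair of nonadjacent nodes, is the strictly longest edge of some cycle in the complete graph. So $S$ consists of the solid edges.

For a block $K$, let the \emph{projection} $\pi_K(u)$ be the node of $K$ nearest to $u$. Blocks meet only at cut nodes, so
\begin{equation}\label{eq:sum}
t(u,v)=\sum_K t\bigl(\pi_K(u),\pi_K(v)\bigr).
\end{equation}
We project walks and multigraphs edge by edge, dropping edges whose ends coincide. For a $1$-trip route $R$ with first data node $u$, define the \emph{share} of $K$ as
\[
2\,t\bigl(\pi_K(R)\bigr)-t\bigl(\pi_K(v_0),\pi_K(u)\bigr).
\]
The shares are nonnegative. By~\eqref{eq:one} and~\eqref{eq:sum}, they sum to $\MAI_R$.

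In a cell, $t(x,x')=2m+1$ and $t(y,z)=m+1$. Up to reversal, its four nodes have three cyclic orders, with lengths
\begin{equation}\label{eq:orders}
\begin{aligned}
(x,y,x',z)&:\ 5m+2,\\
(x,x',z,y)&:\ 5m+4,\\
(x,x',y,z)&:\ 6m+2.
\end{aligned}
\end{equation}
In a ladder, $m\le t(c_0,c_{2m})\le m+1$. Going up through the even indices and down through the odd ones gives a closed walk of length at most $2m+3$.

Consider the route that moves directly to the far end of the chain and returns through $x',z,y$ in each cell. It then covers the ladders by these closed walks, skipping the server until the end. Its shares give
\begin{equation}\label{eq:opt}
\OPT_1\le(8m+7)s+(4m+6)r.
\end{equation}

\begin{lemma}\label{lem:enforced}
On $H(m,s,r)$, every candidate of Enforced has MAI at least $10ms+6mr-30m$.
\end{lemma}
\begin{proof}
Let $R$ be a candidate obtained by enforcing $v_0w$, and let $u$ be its first data node. Call a block $K$ \emph{special} if it contains the edge $f_w$, or if it contains $w$ or $u$ as a node other than $\pi_K(v_0)$. At most three blocks are special. It suffices to show that every other ladder has share at least $6m$ and every other cell has share at least $10m$.

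In a ladder that is not special, $c_1,\ldots,c_{2m}$ all have degree two in $S_w+M_w$. The Eulerian circuit, and hence $R$, visits them consecutively in this order or its reverse. So the projection of $R$ has length at least $2m+m$. The first move of $R$ projects to a single node, and the share is at least $6m$.

Now let $K$ be a cell that is not special. We first determine $\pi_K(M_w)$. Since $S_w+M_w$ is Eulerian, $\pi_K(M_w)$ and $\pi_K(S_w)$ have the same odd set. Moreover, $\pi_K(M_w)$ is a shortest multigraph on $K$ with this odd set. To see this, note that the projections of $M_w$ onto all blocks together have the same length and odd set as $M_w$. Shortening one projection without changing its odd set would yield a shorter perfect matching.

There are two cases.
\begin{itemize}
\item Suppose that $\pi_K(w)=x$. Then $\pi_K(S_w)$ is the path $z,x,y,x'$. The unique shortest path between its ends is the edge $zx'$, so $\pi_K(M_w)$ is this edge. The Eulerian circuit thus projects to one traversal of the cycle $x,y,x',z$. The tour is a subsequence that contains all four nodes, so it has the same projection. No move projects to $xx'$, which forces $\pi_K(u)=x$. The share is $2(5m+2)$.

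\item Suppose that $\pi_K(w)=x'$. Then $\pi_K(S_w)$ also contains the edge $xx'$, and its odd set is $\{x,z\}$. So $\pi_K(M_w)$ is the edge $xz$. The Eulerian circuit starts with $v_0w$ and therefore projects to $x,x',y,x,z,x$. The tour keeps its first two visits and its only visits to $y$ and $z$. By~\eqref{eq:orders}, the projected tour has length at least $6m+2$. All distances in $K$ are at most $2m+1$, so in either direction the share is at least $2(6m+2)-(2m+1)$.
\end{itemize}
Both shares exceed $10m$.
\end{proof}

\begin{thm}\label{thm:hybridexact}
Assume consistent tie-breaking, and let $1\le\alpha\le3/2$. The worst-case approximation ratio of Hybrid, over all symmetric instances and all $\alpha$-approximate solvers, is exactly $5\alpha/(2\alpha+2)$. For every exact solver, the ratio is exactly $5/4$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:hybridupper} is the upper bound. For the lower bound, take $H(m,s,r)$ with
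\[
s=\lceil(3-2\alpha)m\rceil,\qquad r=\lfloor5(\alpha-1)m\rfloor.
\]
Then $(3-2\alpha)r\le5(\alpha-1)s$, that is, $5s+3r\le\alpha(5s+2r)$.

The projection of any tour onto a block visits all nodes of that block. By~\eqref{eq:sum} and~\eqref{eq:orders},
\[
W_{TSP}\ge(5m+2)s+(2m+1)r.
\]
Adding the edge $zx'$ of each cell and the edge $c_{2m}c_0$ of each ladder makes $S$ Eulerian. Thus, by enforcing an edge of $S$, \emph{Enforced} builds a tour of length at most
\[
(5m+2)s+(3m+1)r\le\alpha W_{TSP}.
\]
The solver may return this very tour. Then Lemma~\ref{lem:enforced} covers all candidates of \emph{Hybrid}, whose MAI is at least $10\alpha m^2-O(m)$. By~\eqref{eq:opt}, $\OPT_1\le(4\alpha+4)m^2+O(m)$. Letting $m\to\infty$ proves the first statement.

For $\alpha=1$, we have $r=0$, $s=m$, and $W_{TSP}=(5m+2)m$. Every shortest tour must then project to length $5m+2$ in each cell. By~\eqref{eq:orders}, neither neighbor of $v_0$ on such a tour projects to $x'$ in the first cell. Both server edges therefore have length at most $m$, and the MAI is at least $10m^2$ in either direction. So the lower bound holds whichever shortest tour the solver returns.
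\end{proof}

Taking only ladders answers the open question of~\cite{LGC}. It also shows that the loss of the planner and the loss from using one trip can occur together.

\begin{cor}\label{cor:enforced}
On symmetric instances, the worst-case ratio of Enforced is exactly $3/2$ against $\OPT_1$ and exactly $3$ against $\OPT_*$.
\end{cor}
\begin{proof}
The upper bound $3/2$ is~\cite[Theorem~6]{LGC}, and $\OPT_1\le2\,\OPT_*$ by Theorem~\ref{thm:upper}. On $H(m,0,m)$, Lemma~\ref{lem:enforced} gives an MAI of at least $6m^2-30m$, while $\OPT_1\le4m^2+6m$ by~\eqref{eq:opt}. Serving each ladder by its own trip gives $\OPT_*\le(m+1)(2m+3)$. Let $m\to\infty$.
\end{proof}

\section{Evaluation}

We compare the proved ratios with the results of~\cite{LGC}. The comparison is analytic and involves no new simulations. Table~\ref{tab:ratios} summarizes it.

\begin{table}[tb]
\centering
\caption{Worst-case ratios for symmetric metric travel times. The rows for Hybrid assume consistent tie-breaking.}
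\label{tab:ratios}
\begin{tabular}{l|c|cc}
\toprule
\textbf{Approach} & \textbf{Against} & \textbf{From~\cite{LGC}} & \textbf{Exact}\\
\midrule
Enforced & $\OPT_1$ & $[1.375,\,1.5]$ & $3/2$\\
Hybrid, exact solver & $\OPT_1$ & $\le1.5$ & $5/4$\\
Hybrid, $1\le\alpha\le3/2$ & $\OPT_1$ & $\le1.5$ & $\frac{5\alpha}{2\alpha+2}$\\
\midrule
Enforced & $\OPT_*$ & -- & $3$\\
Best $k$-trip route, $k\le5$ & $\OPT_*$ & -- & $1+1/k$\\
Best $k$-trip route, $k\ge5$ & $\OPT_*$ & -- & $6/5$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Hybrid and Its Components}:
A shortest tour alone has ratio $4/3$. In the notation of Theorem~\ref{thm:hybridupper}, $a\le p$ gives $2(a+p)\le\frac43(a+2p)$. The four-node example in~\cite[Section~IV-C]{LGC} approaches this value as its distant node moves away. With an exact solver, \emph{Hybrid} is thus strictly better in the worst case than either component, which supports the recommendation made in~\cite{LGC}. Theorem~\ref{thm:hybridupper} also applies to heuristic solvers instance by instance. Whenever the returned tour is within $1\%$ of the shortest, the MAI is at most $1.257\,\OPT_1$.

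\noindent\textbf{Instance Size}:
Revisits help on small instances as well. For $n=10$ and $\beta=1$, the three-lane instance has $28$ data nodes. By~\eqref{eq:laneslower}, every single-visit route has MAI at least $57$. By~\eqref{eq:lanesupper}, a patrol with two trips per period, visiting no data node more than twice per period, has MAI at most $50$.

\section{Conclusion}

We determined the worst-case cost of visiting every sensor once per round with one drone. For symmetric metric travel times, it falls from $2$ to $6/5$ as the number of returns to the server grows from one to five, and it falls no further. Among Hamiltonian routes, the ratio of \emph{Enforced} is $3/2$, and that of \emph{Hybrid} is $5/4$ with an exact solver and consistent tie-breaking. In the Euclidean plane, the exact ratio of \emph{Hybrid} remains open. So does the cost of single visits with unlimited returns, which lies between $11/10$ and $6/5$.

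\end{document}
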